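# THE COST OF REDUCING A GROWTH TRANSFORMATION TO THE BAUM-EAGON INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The extended Baum algorithm contains a constant $C$, the reciprocal of its step size. Its original justification rewrites the objective, up to an additive constant, as a polynomial with nonnegative coefficients and applies the Baum-Eagon inequality. We ask how small a $C$ any such rewriting can justify. For polynomials of degree at most $d$ bounded by 1 on a single simplex with $n$ coordinates, the worst-case answer is $d^2m/\log^2m$ up to absolute factors, where $m=\min(n,d)\ge2$. The lower bound persists when the objective is only approximated, within a small absolute error. By contrast, the smallest constant that gives a growth transformation for every polynomial of this class is exactly $2d^2$. As an application, for large $m$ we find the order of the number of samples needed to estimate such polynomials to a small fixed accuracy.

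## 1. Introduction

Let $n,d\ge2$ and $m=\min(n,d)$. We work on the simplex

$$(1)\qquad \Delta=\Delta_n:\quad x_i\ge0,\quad \sum_{i=1}^n x_i=1,$$

with vertices $e_i$. Put $\|f\|=\max_\Delta|f|$, and let $\mathcal F(n,d)$ be the set of real polynomials of degree at most $d$ with $\|f\|\le1$. The derivative of $f$ towards the $i$-th vertex is $\delta_if(x)=f'(x)(e_i-x)$. For $C>0$ the extended Baum transformation is

$$(2)\qquad T^C(x)_i=x_i\left(1+\frac{\delta_if(x)}{C}\right).$$

This is formula (2) of Kanevsky [4], with his denominator denoted by $C$. In this form it depends only on the values of $f$ on $\Delta$.

Call $P=\sum c_\alpha x^\alpha$ a *Baum polynomial* if all $c_\alpha\ge0$, and put

$$\Lambda_P(x)=\sum_i x_i\frac{\partial P}{\partial x_i}=\sum_\alpha|\alpha|c_\alpha x^\alpha .$$

If $P-f$ is constant on $\Delta$, the Baum-Eagon step $x_i\mapsto x_i\partial_iP/\Lambda_P$ is (2) with $C=\Lambda_P(x)$. By [1,2], the value of $P$ at every point of this step is at least $P(x)$. Hence $f(T^C(x))\ge f(x)$ whenever $C\ge\|\Lambda_P\|$.

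Gopalakrishnan, Kanevsky, Nadas and Nahamoo [3] obtain such a $P$ by adding a large multiple of $(\sum x_i+1)^d$. The proof of Theorem 1 in [4] applies this device to polynomials of increasing degree and passes to a limit. That paper is concerned with thousands of variables, so the dependence on both $d$ and $n$ matters.

**Problem:** Define

$$\beta(f)=\inf\{\|\Lambda_P\|:\ P\text{ is a Baum polynomial and }P-f\text{ is constant on }\Delta\},$$

where $P$ may have any degree and need not be homogeneous. Find the order of $\beta(n,d)=\sup_{f\in\mathcal F(n,d)}\beta(f)$, and compare it with the constant that growth requires.

Reductions of this kind are also used for multiplicative weights in games [5] and for EM algorithms with polynomial objectives [6], but their optimal cost does not seem to have been studied. The best published bound independent of $n$ that we know of follows from the coefficient estimate of de Klerk, Laurent and Parrilo [7, Theorem 2.2]. It gives $\beta(n,d)\le2d\binom{2d-1}{d}d^d$.

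Our proofs draw on several earlier ideas. Linear combinations of Bernstein polynomials go back to Butzer [8], and rounded Chebyshev-type extrapolation nodes appear in [9]. The scale $d^3$ for polynomials in $1/N$ is familiar from quantum query complexity [10]. We also use the Bernstein-Durrmeyer operator [11] and a comparison of sampling with and without replacement in the spirit of [12]. Bias reduction for smooth functionals is developed in [13]. Lower bounds from two priors with matching moments, and logarithmic savings in estimation, appear in [14,15].

## 2. Main Results

All constants $c,c_0,c_1,\dots$ are positive and absolute, as are the constants in $O(\cdot)$ and $\asymp$. We use Markov's inequality $|q'|\le2d^2\max|q|$ for polynomials of degree $d$ on $[0,1]$, and Bernstein's inequality $|q'|\le k\max|q|$ for trigonometric polynomials of degree $k$.

We first find the constant that growth requires. Put $S(x)=\sum_ix_i(\delta_if(x))^2$.

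**Theorem 1:** Let $f\in\mathcal F(n,d)$ and $C\ge2d^2$. Then $T^C$ maps $\Delta$ into itself, and

$$f(T^C(x))-f(x)\ge\frac{S(x)}{C}\left(1-\frac{2d^2}{C}\right).$$

If $0<C<2d^2$, there is $f\in\mathcal F(n,d)$ for which $T^C$ does not map $\Delta$ into itself.

**Proof:** Markov's inequality on the segment from $x$ to $e_i$ gives $|\delta_if|\le2d^2$. Since $\sum x_i\delta_if=0$, it follows that $T^C(x)\in\Delta$.

Let $y\in\Delta$, and let $v$ have sum zero and vanish wherever $y$ does. Write $|v|_y^2=\sum v_i^2/y_i$, summing over $y_i>0$. If $|v|_y=1$, then $w_i=v_i/\sqrt{y_i}$ defines a unit vector orthogonal to $\sqrt y$. Thus

$$q(\theta)=f\big((\sqrt{y_i}\cos\theta+w_i\sin\theta)^2,\ i=1,\dots,n\big)$$

is a trigonometric polynomial of degree at most $2d$, bounded by 1. We have $q'(0)=2f'(y)v$ and $q''(0)=4f''(y)(v,v)+2\sum w_i^2\delta_if(y)$. Bernstein's inequality and rescaling of $v$ give

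$$(3)\qquad |f'(y)v|\le d\,|v|_y,\qquad |f''(y)(v,v)|\le2d^2|v|_y^2 .$$

Take $v_i=x_i\delta_if(x)$. Then $f'(x)v=|v|_x^2=S(x)$, so in particular

$$(4)\qquad S(x)\le d^2 .$$

For $0\le t<1/C$ we have $x+tv\ge(1-Ct)x$ coordinatewise. Taylor's formula and (3) yield

$$f(x+v/C)-f(x)\ge\frac{S(x)}C-\int_0^{1/C}\Big(\frac1C-t\Big)\frac{2d^2S(x)}{1-Ct}\,dt,$$

which is the stated inequality.

Finally, let $f$ be the Chebyshev polynomial of degree $d$ in $1-2x_2$. Then $\delta_2f(e_1)=-2d^2$. If $C<2d^2$, we get $T^C(x)_2<0$ for $x$ near $e_1$ with $x_2>0$. ∎

The next theorem solves the Problem.

**Theorem 2:** For all $n,d\ge2$, with $m=\min(n,d)$,

$$c_1\frac{d^2m}{\log^2m}\le\beta(n,d)\le c_2\frac{d^2m}{\log^2m}.$$

The lower bound is proved in a stronger form in Section 4. Both parts use the Fejér polynomial $\psi_b$ of degree $b-1$, defined by

$$\psi_b(\sin^2\theta)=\frac{\sin^2b\theta}{b^2\sin^2\theta}.$$

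It satisfies

$$(5)\qquad 0\le b^2t\,\psi_b(t)\le1\ \text{ on }[0,1],\qquad b^2t\,\psi_b(t)=1\ \text{ at }t=\sin^2(\pi/2b).$$

**Proof of the upper bound:** We estimate $f(x)$ from independent samples of the distribution $x$ and turn the estimator into a Baum polynomial. Note that $\beta(\cdot)$ is subadditive and positively homogeneous.

*Step 1 (From samples to Baum polynomials):* A *statistic of order $N$* is a bounded function $Z$ of $N$ independent samples from $x$. It may use additional randomness, but its rule must not depend on $x$. Its mean $E_xZ$ is a polynomial in $x$, which we denote by $EZ$. We claim that

$$(6)\qquad \beta(EZ)\le2N\sup|Z|,\qquad \beta(EZ)\le8N\min(n,N)\max_xE_x|Z| .$$

For the first bound, put $B=\sup|Z|$ and

$$P(x)=\sum_{i_1,\dots,i_N}\big(B+E[Z\mid i_1,\dots,i_N]\big)x_{i_1}\cdots x_{i_N}.$$

This Baum polynomial equals $B+EZ$ on $\Delta$, and $\Lambda_P=NP\le2NB$ there.

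This also shows that $\beta(n,d)$ is finite. Indeed, the members of $\mathcal F(n,d)$ agree on $\Delta$ with forms of degree $d$, whose coefficients are bounded by equivalence of norms.

For the second bound, put $s=\min(n,N)$ and $N'=2sN$. Draw $N'$ samples, with counts $A_i$. Evaluate $Z$ on $N$ of them, chosen in random order without replacement, and let $Z'$ be the conditional mean given the $N'$ samples. Then $EZ'=EZ$.

Consider a possible ordered selection with counts $a_i$. Its conditional probability, divided by its probability under independent sampling from $A/N'$, is

$$\prod_i\prod_{0\le h<a_i}\Big(1-\frac h{A_i}\Big)\Big/\prod_{0\le h<N}\Big(1-\frac h{N'}\Big).$$

At most $\tau N'+s$ of the $N$ numbers $h/A_i$ in the numerator are at most $\tau$. The $q$-th smallest is therefore at least $(q-s)/N'$. After cancellation, the ratio is at most $(1-N/N')^{-s}\le2$. Thus $|Z'|\le2\max_xE_x|Z|$, and the first bound applied to $Z'$ gives the second.

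*Step 2 (Extrapolation):* Put $D=3d$, and for $1\le j\le D$ set

$$K_j=\lceil4D^3/j^2\rceil,\qquad \tau_j=D/K_j .$$

Then $j^2/8D^2\le\tau_j\le j^2/4D^2$. We show that for every integer $1\le\ell\le d$ there are weights $w_j$ such that

$$(7)\qquad \phi(0)=\sum_{j=\ell}^Dw_j\phi(\tau_j)\ \text{ whenever }\deg\phi\le d,\qquad |w_j|\le e^{9\ell}/j^2 .$$

The Lagrange weights for evaluation at 0 from all $D$ nodes are $L_j=\prod_{i\ne j}K_j/(K_j-K_i)$. Without the rounding in $K_j$, their absolute values would be

$$\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,D!^2}{(D-j)!(D+j)!}\le2e^{-j^2/2D}.$$

Rounding multiplies the product of the numerators by at most $e^{1/4}$. It multiplies $|K_j-K_i|$ by at least $1-\eta_i$, where

$$\eta_i=\frac{i^2j^2}{4D^3|i^2-j^2|}\le\frac{j^2}{4D^2|i-j|}\le\frac14 .$$

In particular the nodes are distinct. Since $D\ge6$, we have $\sum_{i\ne j}|i-j|^{-1}\le D$, so $\prod(1-\eta_i)^{-1}\le e^{2\sum\eta_i}\le e^{j^2/2D}$. Hence $|L_j|\le3$.

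Let $b=\lceil d/\ell\rceil$ and $\Psi(t)=\psi_b(t)^\ell\prod_{i<\ell}(1-t/\tau_i)$. Then $\Psi(0)=1$, $\Psi$ vanishes at the first $\ell-1$ nodes, and $\deg(\phi\Psi)<D$. So we may take $w_j=L_j\Psi(\tau_j)$. Using (5) and $1/(b^2\tau_i)\le72\ell^2/i^2$, we get for $j\ge\ell$

$$|w_j|\le\frac3{b^2\tau_j}\prod_{i<\ell}\frac1{b^2\tau_i}\le\frac{3\ell^2(72e^2)^\ell}{j^2}\le\frac{e^{9\ell}}{j^2}.$$

Now fix $f\in\mathcal F(n,d)$. The next two steps construct, for every $x\in\Delta$, a polynomial $\phi_x$ of degree at most $d$ with $\phi_x(0)=f(x)$ and $|\phi_x(\tau_j)|\le1$ for all $j\le D$. For $j\le m^{1/12}$ they also construct a statistic $Y_j$ of order $O(d^2m/j^2)$ such that $EY_j\in\mathcal F(n,d)$, $|Y_j|\le1$ and

$$(8)\qquad \Pr\nolimits_x\big(|Y_j-\phi_x(\tau_j)|>m^{-1/8}\big)=O\big(\exp(-m^{1/8})\big).$$

Here and below, polynomials that agree on $\Delta$ are identified.

*Step 3 (The case $n>d$):* Let $\hat x_N$ be the empirical distribution of $N$ samples. Expand a monomial of degree $k$ in $\hat x_N$ as a sum over $k$-tuples of sample positions, and group the tuples by their pattern of coincidences. A pattern with $h$ distinct positions contributes to the mean a term independent of $N$, multiplied by $N(N-1)\cdots(N-h+1)/N^k$. Hence

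$$E_xf(\hat x_N)=\phi_x(D/N)$$

for a polynomial $\phi_x$ of degree at most $d$ with $\phi_x(0)=f(x)$. Take $N=K_j$ and $Y=Y_j=f(\hat x_N)$. It remains to prove (8).

Let $Y^{(s)}$ be the value of $f$ at the empirical distribution with the $s$-th sample, $i_s$, removed. The point $\hat x_N$ lies at parameter $1/N$ on the segment from that distribution to $e_{i_s}$. By Markov's inequality, the second derivative of $f$ along the segment is at most $4d^4$ in absolute value. Therefore

$$|Y-Y^{(s)}|\le\frac{|\delta_{i_s}f(\hat x_N)|}{N-1}+\frac{2d^4}{N^2}.$$

By (4), for $j\le d^{1/12}$,

$$\sum_s(Y-Y^{(s)})^2\le\frac{8d^2}N+\frac{8d^8}{N^3}\le\frac{j^6}d\le d^{-1/2}.$$

The modified logarithmic Sobolev inequality [16, Theorem 6.6] states that, for all real $\lambda$,

$$\operatorname{Ent}(e^{\lambda Y})\le\sum_sE\big[e^{\lambda Y}\chi(-\lambda(Y-Y^{(s)}))\big],\qquad\chi(t)=e^t-t-1,$$

where $\operatorname{Ent}U=E(U\log U)-EU\log EU$. Since $\chi(t)\le t^2$ for $|t|\le1$, the derivative of $\lambda^{-1}\log Ee^{\lambda Y}$ is at most $d^{-1/2}$ for $|\lambda|\le d^{1/4}$. Integration gives $Ee^{\pm d^{1/4}(Y-EY)}\le e$, and (8) follows.

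*Step 4 (The case $n\le d$):* Put $u=\sqrt x$ and $F(v)=f(v_1^2,\dots,v_n^2)$. Define

$$\phi_x(t)=E_\omega F(\sqrt{1-t}\,u+\sqrt t\,\omega),$$

where $\omega$ is a uniform unit vector orthogonal to $u$. The polynomial $F$ is even, and terms of odd degree in $\omega$ average to zero. So $\phi_x$ is a polynomial of degree at most $d$, bounded by 1 on $[0,1]$, with $\phi_x(0)=f(x)$.

Given $N$ samples with counts $\alpha_i$, draw $y$ from the Dirichlet distribution with parameters $\alpha_i+\frac12$, and put $Y=f(y)$. Its conditional mean is a polynomial of degree at most $d$ in $\alpha$, so $EY\in\mathcal F(n,d)$.

Relative to the Dirichlet distribution with all parameters $\frac12$, the density of $y$ is proportional to

$$\sum_{|\alpha|=N}\prod_i\frac{(x_iy_i)^{\alpha_i}}{\alpha_i!\,\Gamma(\alpha_i+\frac12)},\qquad\text{and hence to}\qquad\sum_{|\alpha|=N}\prod_i\frac{(x_iy_i)^{\alpha_i}}{(2\alpha_i)!}.$$

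The last sum is proportional to the average of $\langle u,v\rangle^{2N}$ over the signs in $v_i=\pm\sqrt{y_i}$. Thus $Y$ has the law of $F(v)$, where $v$ has density proportional to $\langle u,v\rangle^{2N}$ on the unit sphere. Equivalently, it has the law of $F(\sqrt{1-t}\,u+\sqrt t\,\omega)$, where $t$ is independent of $\omega$ and has the Beta$(\frac{n-1}2,N+\frac12)$ distribution.

For $Y_j$ take $N=\lceil(n-1)/2\tau_j\rceil$. Write $t=G_1/(G_1+G_2)$ with independent Gamma variables of shapes $\frac{n-1}2$ and $N+\frac12$. By Chernoff's bound, both are within a factor $1\pm n^{-1/3}$ of their means, except with probability $O(\exp(-cn^{1/3}))$. As $\tau_j\le1/n$, we then have $t=\tau_j(1+O(n^{-1/3}))$. Markov's inequality gives

$$|\phi_x(t)-\phi_x(\tau_j)|=O(j^2n^{-1/3})=O(n^{-1/6}).$$

By Bernstein's inequality, $F$ is $2d$-Lipschitz on the sphere. For such $t$, the Lipschitz constant of $Y_j$ as a function of $\omega$ is therefore $O(d\sqrt t)=O(j)$. Lévy's inequality [17] says that an $L$-Lipschitz function on the unit sphere of $\mathbb R^q$ deviates from its mean by more than $a$ with probability at most $2\exp(-cqa^2/L^2)$. Taking $q=n-1$ and $a=\frac12n^{-1/8}$ proves (8).

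*Step 5 (Assembling the polynomial):* Suppose that $m$ exceeds a large absolute constant. Put $\ell=\lfloor(\log m)/200\rfloor$ and $j_1=\lfloor m^{1/12}\rfloor$, so that $e^{9\ell}\le m^{1/20}$. Computing all the $Y_j$ from one common sample, we obtain a statistic

$$Z=\sum_{j=\ell}^{j_1}w_jY_j$$

of order $N=O(d^2m/\log^2m)$, with $|Z|\le2m^{1/20}$. By (7) and (8), outside an event of probability $O(j_1\exp(-m^{1/8}))$,

$$(9)\qquad |Z-f(x)|\le m^{1/20}\big(2m^{-1/8}+1/j_1\big)=o(1)\qquad(m\to\infty).$$

Let $Z_0$ be $Z$ clipped to $[-2,2]$, and write

$$f=EZ_0+E(Z-Z_0)+(f-EZ).$$

By the first bound in (6), $\beta(EZ_0)\le4N$. Next, $E_x|Z-Z_0|$ decays faster than every power of $m$, while $\min(n,N)=O(m^3)$. So the second bound in (6) gives $\beta(E(Z-Z_0))\le N$. The last term has degree at most $d$ and norm at most $\frac12$. Taking the supremum over $f$, we obtain

$$\beta(n,d)\le5N+\tfrac12\beta(n,d),$$

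and hence $\beta(n,d)\le10N$.

For bounded $m$ we must show that $\beta(n,d)=O(d^2)$. If $n>d$, then $d$ is bounded. By (7) with $\ell=1$, $f$ is the mean of $\sum_{j\le D}w_jf(\hat x_{K_j})$, a statistic of bounded size and order, and (6) applies.

If $n\le d$, use the statistic $Y$ of Step 4 with $N=2nd^2$. Markov's inequality gives $\|f-EY\|\le2d^2Et\le\frac12$. Thus $\beta(n,d)\le2N+\frac12\beta(n,d)$, that is, $\beta(n,d)\le8nd^2$. ∎

## 3. Comments

1. By Theorems 1 and 2, the best reduction to the Baum-Eagon inequality loses a factor of order $m/\log^2m$ in the step size guaranteed for $\mathcal F(n,d)$. The loss is bounded if either $n$ or $d$ is bounded. It tends to infinity when both grow.

2. The worst case is reached, up to a constant factor, at $n=d$. Additional variables do not increase its order.

3. The domain in [4] is a product of simplices. Our lower bound applies to each row of such a product, since fixing the other rows preserves nonnegative coefficients. The upper bounds are asserted for one row.

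4. We have not optimized the constants in Theorem 2. The separation between the two theorems is asymptotic.

## 4. Variations

The argument in [4] allows $f$ to be a limit of rewritten polynomials. This freedom does not lower the order of the cost, even if a fixed error remains. Write $\operatorname{osc}g=\max_\Delta g-\min_\Delta g$.

**Theorem 3:** There is an absolute constant $\varepsilon_0\in(0,1)$ with the following property. For all $n,d\ge2$ there is $f\in\mathcal F(n,d)$ such that every Baum polynomial $P$ with $\operatorname{osc}(P-f)\le\varepsilon_0$ satisfies $\|\Lambda_P\|\ge c_1d^2m/\log^2m$.

We use three standard facts [16,17].

- An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $a$ with probability at most $2e^{-a^2/2L^2}$.
- The expected maximum of $M$ centered jointly Gaussian variables at mutual $L^2$ distances at least $a$ is at least $ca\sqrt{\log M}$ (Sudakov).
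- The expected supremum of a centered Gaussian process is $O(\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon)$, where $\mathcal N$ is its covering number in the $L^2$ distance (Dudley).

**Proof:** We construct two measures on $\Delta$ that are distinguished by $f$ and hardly distinguished by monomials of moderate degree. In Steps 1–3, $n=4p$ is sufficiently large and $d=2n$. Let $k$ be the least even integer with $2^k\ge n^{14}$, and put

$$b=\lceil n/k\rceil,\qquad\rho=\sin(\pi/2b)\asymp(\log n)/n .$$

*Step 1 (From the sphere to the simplex):* Let $u\in\mathbb R^{2p}$ be a unit vector with all $|u_l|\le p^{-1/2}$. Put $r_l=(2/n-\rho^2u_l^2)^{1/2}$, which exceeds $\rho|u_l|$. Define $x(u)\in\Delta$ by

$$(10)\qquad x_{2l-1}=\frac{(r_l+\rho u_l)^2}2=\frac{1+y_l}n,\qquad x_{2l}=\frac{(r_l-\rho u_l)^2}2=\frac{1-y_l}n .$$

Here $y_l=n\rho r_lu_l$, so $|y_l|\le3\rho$.

Let $g$ be any form of degree $k$ on $\mathbb R^{2p}$ with $|g|\le1$ on the unit sphere. We construct $f\in\mathcal F(n,2n)$ such that

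$$(11)\qquad f(x(u))=g(u)+o(1),$$

uniformly in $g$ and in such $u$. For $v\in\mathbb R^n$ put $z_l=(v_{2l-1}-v_{2l})/\sqrt2$ and

$$\Phi(v)=g(z)\big(b^2\psi_b(|z|^2)\big)^{k/2},\qquad W(v)=\prod_{i=1}^n\Big(\frac{1+\sqrt n\,v_i}2\Big)^2 .$$

By (5), $|\Phi|\le1$ on the unit sphere and $\Phi(\sqrt{x(u)})=g(u)$. Define

$$f(x)=\sum_{\epsilon\in\{\pm1\}^n}(W\Phi)(\epsilon_1\sqrt{x_1},\dots,\epsilon_n\sqrt{x_n}).$$

Odd powers cancel, so $f$ is a polynomial of degree at most $n+kb/2\le2n$. The nonnegative weights $W$ in this sum add up to $\prod_i\frac{1+nx_i}2$, which is at most 1 by the arithmetic-geometric mean inequality. Hence $\|f\|\le1$.

At $x(u)$, the weight of the term with all signs positive is at least

$$\prod_i\sqrt{nx_i}=\prod_l\sqrt{1-y_l^2}=1-O(n\rho^2)=1-o(1).$$

This proves (11).

*Step 2 (A random form and two measures):* Choose $\Theta\subset[-\frac14,\frac14]^p$ with $\lceil k^{p/4}\rceil$ points at mutual distances at least $\sqrt{p/k}$. This is possible for large $k$: by comparison of volumes, a maximal separated set has at least $(k/8\pi e)^{p/2}$ points. For $s\in\{\pm1\}^p$ and $\theta\in\Theta$, put

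$$u_{s,\theta}=p^{-1/2}(s_j\cos\theta_j,\ s_j\sin\theta_j)_{j=1}^p .$$

Since $\frac78\le\cos t\le1-t^2/3$ for $|t|\le\frac12$,

$$(12)\qquad \Big|\langle u_{s,\theta},u_{s',\theta'}\rangle-\frac{\langle s,s'\rangle}p\Big|\le\frac18,\qquad 0\le\langle u_{s,\theta},u_{s,\theta'}\rangle\le1-\frac1{3k}\quad(\theta\ne\theta'),$$

where the first bound holds for all $\theta,\theta'$.

Let $J$ be a standard Gaussian vector in $(\mathbb R^{2p})^{\otimes k}$. Put $g_J(u)=\langle J,u^{\otimes k}\rangle$ and $M_J=\max_{|u|=1}|g_J(u)|$. The covariance of $g_J$ is $\langle u,u'\rangle^k$. On the unit sphere the process has diameter at most 2 and covering numbers at most $(1+2k/\epsilon)^{2p}$. Dudley's bound gives $EM_J=O(\sqrt{p\log k})$.

By the second part of (12), Sudakov's bound applies for each $s$. Hence

$$A(J)=2^{-p}\sum_s\max_\theta g_J(u_{s,\theta})$$

has mean at least $c\sqrt{p\log k}$. Both $M_J$ and $A(J)$ are 1-Lipschitz in $J$.

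Define a probability measure $\pi_J$ on the pairs $(s,\theta)$ as follows. Choose $s$ uniformly, and then choose $\theta$ with probability proportional to $\exp(p\,g_J(u_{s,\theta}))$. The entropy of the second choice is at most $\log|\Theta|$. Consequently the conditional mean of $g_J$ given $s$ is at least $\max_\theta g_J(u_{s,\theta})-p^{-1}\log|\Theta|$, and so $\int g_J\,d\pi_J\ge A(J)-\log k$.

Apply Gaussian concentration to both $J$ and $-J$. With probability $1-o(1)$,

$$(13)\qquad \int g_J\,d\pi_J\ge c_0M_J>0,\qquad\int g_J\,d\pi_{-J}\le-c_0M_J .$$

From now on we regard $\pi_J$ as a measure on $\Delta$, carried by the points $x(u_{s,\theta})$.

*Step 3 (Comparison of moments):* Put $B=2003$ and $N_0=n/(B\rho)^2$. Then $N_0\asymp n^3/\log^2n$ and $N_0\le n^3$. Let $\nu$ be the uniform measure on the $2^{n/2}$ points with coordinates $(1\pm y_l)/n$ as in (10), where now each $y_l\in\{-B\rho,B\rho\}$. We prove that, with probability $1-o(1)$, every multi-index $\alpha$ satisfies

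$$(14)\qquad \int x^\alpha\,d(\pi_J-\pi_{-J})\le\frac{|\alpha|}{N_0}\int x^\alpha\,d(\pi_J+\nu).$$

This is immediate if $\alpha=0$ or $|\alpha|\ge N_0$. Otherwise put $a_l=\alpha_{2l-1}-\alpha_{2l}$. At any point with coordinates $(1\pm y_l)/n$ and all $|y_l|\le\frac12$,

$$(15)\qquad \sum a_ly_l-|\alpha|\max y_l^2\le\log(n^{|\alpha|}x^\alpha)\le\sum a_ly_l .$$

Suppose first that $\rho\sum|a_l|>n/1000$. On the support of $\pi_J$, the middle term of (15) is at most $3\rho\sum|a_l|$. At one point of the support of $\nu$ it is at least $B\rho\sum|a_l|-n$, which is larger by at least $n$. Therefore

$$\int x^\alpha d\pi_J\le2^{n/2}e^{-n}\int x^\alpha d\nu,$$

and (14) holds for every $J$.

Now suppose that $\rho\sum|a_l|\le n/1000$. By (15), the values of $x^\alpha$ at any two points $x(u_{s,\theta})$ have ratio at most

$$\exp(0.006n+9n/B^2)\le e^{0.03p}.$$

Put $H(J)=\int x^\alpha d\pi_J$. Let $E_s$ denote the conditional mean under $\pi_J$ given $s$, and let $h_s=E_sx^\alpha$. Then $H=2^{-p}\sum h_s$, each $h_s\le e^{0.03p}H$, and

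$$\nabla H=p\,2^{-p}\sum_sE_s\big[(x^\alpha-h_s)\,u_{s,\theta}^{\otimes k}\big].$$

Since $E_s|x^\alpha-h_s|\le2h_s$,

$$|\nabla H|^2\le4p^2\,4^{-p}\sum_{s,s'}h_sh_{s'}\max_{\theta,\theta'}|\langle u_{s,\theta},u_{s',\theta'}\rangle|^k .$$

By Hoeffding's inequality, the fraction of pairs with $|\langle s,s'\rangle|>3p/8$ is at most $2e^{-0.07p}$. For all other pairs, the maximum is at most $2^{-k}$ by (12). Thus, for every $J$,

$$|\nabla\log H|^2\le4p^2\big(2^{-k}+2e^{-0.01p}\big)\le n^{-12}.$$

The function $\log H(J)-\log H(-J)$ has mean zero and is $2n^{-6}$-Lipschitz. It exceeds $n^{-3}$ with probability at most $2\exp(-n^6/8)$. There are at most $(n^3+1)^n$ multi-indices to consider. So with probability $1-o(1)$, all of them satisfy $H(J)-H(-J)\le n^{-3}H(J)$. This completes the proof of (14).

Fix $J$ satisfying (13) and (14). Let $f$ be given by Step 1 for $g=g_J/M_J$, and put $\varepsilon_0=c_0/2$. Let $P=\sum c_\alpha x^\alpha$ be a Baum polynomial with $\operatorname{osc}(P-f)\le\varepsilon_0$. Multiply (14) by $c_\alpha$ and sum over $\alpha$. Together with (11) and (13), this gives

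$$2c_0-o(1)-\varepsilon_0\le\int P\,d(\pi_J-\pi_{-J})\le\frac{2\|\Lambda_P\|}{N_0}.$$

Therefore

$$(16)\qquad \|\Lambda_P\|\ge c\,n^3/\log^2n .$$

*Step 4 (Arbitrary degree and dimension):* Let $n,d$ be arbitrary, with $m$ larger than a sufficiently large absolute constant. Put $q=4\lfloor m/24\rfloor$. Let $f_0\in\mathcal F(q,2q)$ be the polynomial just constructed, written as a form of degree $2q$. Set

$$h=\lfloor d/2q\rfloor\ge3,\qquad\mu=\sin^2(\pi/2h)\le\tfrac14,$$

$$f(x)=f_0(x_1,\dots,x_q)\,\big(h^2\psi_h(x_1+\dots+x_q)\big)^{2q}.$$

By (5), $f\in\mathcal F(n,d)$. Moreover $f(x)=f_0(y)$ at $x=(\mu y,1-\mu,0,\dots,0)$, for every $y\in\Delta_q$.

Let $P$ be a Baum polynomial with $\operatorname{osc}(P-f)\le\varepsilon_0$. Then $P_0(y)=P(\mu y,1-\mu,0,\dots,0)$ is a Baum polynomial to which (16) applies, with $q$ in place of $n$.

Compare $x$ with $x'=(2\mu y,1-2\mu,0,\dots,0)$. A monomial of degree $a$ in the first $q$ variables and degree $a'$ in the next is multiplied by

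$$2^a\Big(\frac{1-2\mu}{1-\mu}\Big)^{a'}\ge1+a\log2-2\mu a'.$$

Since $\operatorname{osc}P\le3$, it follows that

$$3\ge P(x')-P(x)\ge\Lambda_{P_0}(y)\log2-2\mu\|\Lambda_P\|.$$

Maximizing over $y$ gives $\|\Lambda_P\|\ge c\,h^2q^3/\log^2q\asymp d^2m/\log^2m$.

For bounded $m$, let $f$ be the Chebyshev polynomial of degree $d$ in $1-2x_2$, and put $\mu=\sin^2(\pi/2d)$. Then $f=1$ at $e_1$ and $f=-1$ at $x'=(1-\mu)e_1+\mu e_2$. Nonnegativity of the coefficients gives $P(x')\ge P(e_1)-\mu\Lambda_P(e_1)$. Hence $\|\Lambda_P\|\ge(2-\varepsilon_0)/\mu\ge4d^2/\pi^2$, which suffices. ∎

**Remarks:** Taking $P-f$ constant gives the lower bound in Theorem 2. The same bound holds for power series with nonnegative coefficients that sum to $f$ plus a constant on $\Delta$, because their partial sums converge uniformly by Dini's theorem.

## 5. Application to Estimation from Samples

Let $N_\varepsilon(n,d)$ be the least $N$ such that every $f\in\mathcal F(n,d)$ has a statistic $Z$ of order $N$ with $E_x|Z-f(x)|\le\varepsilon$ for all $x\in\Delta$.

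**Theorem 4:** Fix $0<\varepsilon\le\varepsilon_0/2$. If $m=\min(n,d)$ is sufficiently large in terms of $\varepsilon$, then

$$N_\varepsilon(n,d)\asymp d^2m/\log^2m .$$

**Proof:** By (9) and the bound on its exceptional event, the statistic $Z$ in Step 5 of Section 2 has mean absolute error $o(1)$, uniformly in $f$ and $x$. This gives the upper bound.

Conversely, take $f$ from Theorem 3 and a statistic $Z$ of order $N$ with error at most $\varepsilon$. Clipping $Z$ to $[-1,1]$ does not increase the error. Step 1 of Section 2 then gives a Baum polynomial $P$ equal to $1+EZ$ on $\Delta$, with $\|\Lambda_P\|\le2N$. Since $\operatorname{osc}(P-f)\le2\varepsilon$, Theorem 3 gives the lower bound. ∎

## 6. Summary

For polynomials of degree at most $d$ bounded by 1 on a simplex, the extended Baum transformation is a growth transformation as soon as $C\ge2d^2$, and this threshold is exact. Deriving growth by rewriting the objective with nonnegative coefficients requires, in the worst case, a constant of order $d^2m/\log^2m$, where $m=\min(n,d)$. This order can be attained, and it cannot be lowered by uniform approximation or by infinite series. For large $m$ it is also the sample complexity of the class at small fixed accuracy.

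## References

1. L.E. Baum and J.A. Eagon, "An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology", *Bull. Amer. Math. Soc.*, vol. 73, pp. 360-363, 1967.
2. L.E. Baum and G.R. Sell, "Growth transformations for functions on manifolds", *Pacific J. Math.*, vol. 27, pp. 211-227, 1968.
3. P.S. Gopalakrishnan, D. Kanevsky, A. Nadas and D. Nahamoo, "An inequality for rational functions with applications to some statistical estimation problems", *IEEE Trans. Inform. Theory*, vol. 37, pp. 107-113, 1991.
4. D. Kanevsky, "A generalization of the Baum algorithm to functions on non-linear manifolds", *Proc. ICASSP-95*, 1995.
5. G. Palaiopanos, I. Panageas and G. Piliouras, "Multiplicative weights update with constant step-size in congestion games: convergence, limit cycles and chaos", arXiv:1703.01138.
6. K. Asai and J. Gotoh, "EM algorithms for optimization problems with polynomial objectives", arXiv:2412.20481.
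7. E. de Klerk, M. Laurent and P.A. Parrilo, "A PTAS for the minimization of polynomials of fixed degree over the simplex", *Theoret. Comput. Sci.*, vol. 361, 2006.
8. P.L. Butzer, "Linear combinations of Bernstein polynomials", *Canad. J. Math.*, vol. 5, 1953.
9. G.H. Low, V. Kliuchnikov and N. Wiebe, "Well-conditioned multiproduct Hamiltonian simulation", arXiv:1907.11679.
10. M. Zhandry, "How to construct quantum random functions", *Proc. FOCS*, 2012.
11. H. Berens and Y. Xu, "On Bernstein-Durrmeyer polynomials with Jacobi weights", in *Approximation Theory and Functional Analysis*, Academic Press, 1991.
12. P. Diaconis and D. Freedman, "Finite exchangeable sequences", *Ann. Probab.*, vol. 8, 1980.
13. V. Koltchinskii and M. Zhilova, "Efficient estimation of smooth functionals in Gaussian shift models", *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 57, 2021.
14. O. Lepski, A. Nemirovski and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function", *Probab. Theory Related Fields*, vol. 113, 1999.
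15. Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation", *IEEE Trans. Inform. Theory*, vol. 62, 2016.
16. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
17. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
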